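# Ensemble Minimax Prediction in General Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the prediction of random effects in an arbitrary Gaussian linear mixed model, with no assumption of balance. We construct a predictor that is never worse than least squares, for any linear combination and any value of the variance parameters. Its mean squared error also matches the classical second-order formula for the REML empirical BLUP, with a remainder bound that is uniform over all designs, and this formula cannot be improved. We then show that least squares can be strictly improved for all linear combinations at once if and only if the model has no random component of rank one or two, even in the limit. The results extend to an unknown error variance, and the domination extends to non-normal random effects.

*Keywords and phrases:* shrinkage, empirical Bayes, ensemble minimax, BLUP, variance components, second-order efficiency.

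## 1. Introduction

Let $X\sim N_p(\theta,\Sigma)$ and $\theta\sim N_p(0,\Gamma)$, where $\Gamma$ is only known to lie in a given $q$-dimensional linear space of symmetric matrices. Once the fixed effects are projected out, this is the prediction problem of a linear mixed model. It includes crossed and nested factors and correlated random slopes. For an estimator $\delta$ and a vector $c$, the ensemble risk is
$$\overline R(\Gamma,\delta;c)=E\big(c'\delta(X)-c'\theta\big)^2 ,$$
where the expectation is over both $X$ and $\theta$. The least squares estimator is $X$. If $\Gamma$ were known one would use the Bayes rule $\delta_\Gamma=\Gamma(\Sigma+\Gamma)^{-1}X$, which is the best linear unbiased predictor (BLUP). Following Efron and Morris (1973), we place an estimator between these two by its relative savings loss,
$$\mathrm{RSL}(\Gamma,\delta;c)=\frac{\overline R(\Gamma,\delta;c)-\overline R(\Gamma,\delta_\Gamma;c)}{\overline R(\Gamma,X;c)-\overline R(\Gamma,\delta_\Gamma;c)} .$$

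When $\Sigma=I$, $\Gamma=\tau^2I$ and $p\ge3$, the estimator of James and Stein (1961) has $\mathrm{RSL}=2/p$ for all $c$ and $\tau^2$. So it never does harm, and for large $p$ it is nearly as good as the BLUP. Outside balanced designs, these two properties have mostly been studied separately.

Brown, Nie and Xie (2011) call the first property ensemble minimaxity. For $\Gamma=\tau^2I$ and unequal variances, they establish it for a class of James–Stein-type estimators, for every $c$, and apply it to the unbalanced one-way model. Maruyama, Brown and George (2022) give further ensemble minimax estimators for that setting. These estimators are not built to approach the BLUP. For the method-of-moments empirical Bayes rule, Brown, Nie and Xie need nearly equal variances, and they leave the maximum likelihood rule open. Morris and Lysy (2012) argue for componentwise guarantees and evaluate them on hospital data. Exact comparisons are also known in balanced problems; see Efron and Morris (1972), Brown and Cohen (1974), Peixoto and Harville (1986) and Matsuda and Strawderman (2022).

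The second property is the subject of an asymptotic theory due to Kackar and Harville (1984), Prasad and Rao (1990) and Das, Jiang and Rao (2004). Under regularity conditions on the design, plugging the ML or REML estimate of $\Gamma$ into $\delta_\Gamma$ gives a relative savings loss close to an explicit quantity $\Lambda$. Asymptotic optimality for fixed $\theta$ is studied by Xie, Kou and Brown (2012) and Brown, Mukherjee and Weinstein (2018). None of these results rules out harm in a given finite design.

We show that the two properties can always be had together. For every model of the above form we construct an explicit estimator $\delta^*$ such that, for all $\Gamma$ and $c$,
$$\mathrm{RSL}(\Gamma,\delta^*;c)\le 1\qquad\text{and}\qquad \big|\mathrm{RSL}(\Gamma,\delta^*;c)-\Lambda\big|\le K\,r^{-3/2}. \tag{1.1}$$
Here $r$ is an effective number of degrees of freedom for the variance parameters at the true $\Gamma$, and the largest value of $\Lambda$ over $c$ lies between $2/r$ and $2q/r$. The constant $K$ depends only on $q$. No condition is placed on the design, and the first inequality holds also where the variance parameters are poorly determined. We have not optimized the constants, and our proofs give large ones.

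The article is arranged as follows. Section 2 gives the definitions. Section 3 proves (1.1), shows that $\Lambda$ cannot be lowered and that maximum likelihood satisfies neither half of (1.1), and determines when a strict improvement on $X$ exists. Section 4 treats an unknown error variance and non-normal random effects. Section 5 adds fixed effects.

## 2. Ensemble Minimaxity for All Linear Combinations

Since all vectors $c$ are considered, we may change variables and assume $\Sigma=I$. Let $\mathcal L$ be the space containing $\Gamma$, of dimension $q\ge1$. Marginally $X\sim N(0,C)$ with $C=I+\Gamma$. Write $\delta(X)=X-h(X)$. Since $E(X-\theta\mid X)=C^{-1}X$,
$$\mathrm{RSL}(\Gamma,\delta;c)=\frac{E(c'h-c'C^{-1}X)^2}{c'C^{-1}c}. \tag{2.1}$$
If $h$ is smooth with polynomially bounded derivatives, the identity of Stein (1981) gives
$$\overline R(\Gamma,\delta;c)-|c|^2=E(c'h)^2-2E\,\partial_c(c'h), \tag{2.2}$$
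where $\partial_c$ is the derivative in the direction $c$.

**Complete ensemble minimaxity.** We call $\delta$ *completely ensemble minimax* if $\overline R(\Gamma,\delta;c)\le|c|^2$ for all $c$ and all nonnegative definite $\Gamma\in\mathcal L$. Such an estimator is at least as good as $X$ under every quadratic loss. If the model contains a nonsingular $\Gamma$, the Bayes risk at $t\Gamma$ tends to $|c|^2$ as $t\to\infty$. The definition then says exactly that $c'\delta$ is ensemble minimax for every $c$.

**Effective degrees of freedom.** For a matrix, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. Let $\mathcal C$ be the set of all positive definite matrices in $I+\mathcal L$. For $B\in\mathcal C$ put $M_B=B^{-1/2}MB^{-1/2}$ and $\mathcal L_B=\{M_B:M\in\mathcal L\}$. We will use the elementary implication
$$C\le\kappa B\quad\Longrightarrow\quad |M_B|\le\kappa|M_C|,\quad \|M_B\|\le\kappa\|M_C\|. \tag{2.3}$$
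Define
$$r(B)=\min_{0\ne G\in\mathcal L_B}\frac{|G|^2}{\|G\|^2}.$$
This is unchanged by linear changes of variables. In the model of Brown, Nie and Xie, with variances $\sigma_i^2$, it equals $\sum_i(\sigma_{\min}^2+\tau^2)^2/(\sigma_i^2+\tau^2)^2$. Within a single design it can range from nearly $1$ to nearly $p$.

Let $G_1,\dots,G_q$ be an orthonormal basis of $\mathcal L_C$, let $a=C^{-1/2}c/|C^{-1/2}c|$, and put
$$\Lambda(C;c)=2\sum_{j=1}^q|G_ja|^2 . \tag{2.4}$$
This does not depend on the basis, and $2/r(C)\le\max_c\Lambda(C;c)\le 2q/r(C)$. In the coordinates given by the $G_j$, the Fisher information is $I/2$ and the $j$th partial derivative of $c'\delta_\Gamma$ has variance $|G_ja|^2\,c'C^{-1}c$. Hence $\Lambda(C;c)\,c'C^{-1}c$ is the usual Kackar–Harville term for the cost of estimating $\Gamma$ efficiently.

## 3. Main Results on Complete Ensemble Minimaxity

We first give a general class of completely ensemble minimax estimators. We then find an efficient member of the class. Last, we characterize the models in which strict improvement is possible.

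### 3.1. General Theory

Let $B\in\mathcal C$ be a trial value of $C$, let $\xi=B^{-1/2}X$, and let $G_1,\dots,G_q$ now be an orthonormal basis of $\mathcal L_B$. Put
$$\hat H_B=\sum_j(\xi'G_j\xi-\operatorname{tr}G_j)\,G_j,\qquad T_B=|\hat H_B|,\qquad H_B=(C-B)_B .$$
Then $\xi$ has covariance $I+H_B$ and $E\hat H_B=H_B$. The matrix $\hat H_B$ is the MINQUE of Rao (1971) in standardized form, and $T_B^2/2$ is the score statistic for the hypothesis $C=B$.

Fix a threshold $r_0\ge1$ and let $\mathcal C_0=\{B\in\mathcal C:r(B)>r_0\}$, an open subset of $\mathcal C$. With $\langle s\rangle_t=(1+s^2/t)^{1/2}$, define
$$w_B=\langle T_B\rangle_{r_0},\qquad v_B=\langle T_B\rangle_{r(B)} .$$
Let $\bar w_B,\bar v_B$ be the nonrandom quantities obtained by putting $|H_B|$ in place of $T_B$. Let $k=q(q+4)$. Given a nonzero measure $\pi$ on $\mathcal C_0$, we consider the estimator $\delta_\pi=X-h$ with
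$$h(X)=\int\frac{B^{-1}X}{v_B}\,\nu(dB),\qquad \nu(dB)=\frac{w_B^{-k}\,\pi(dB)}{\int w_{B'}^{-k}\,\pi(dB')} . \tag{3.1}$$

For a random variable $Y$ and a nonrandom $b$, we write $Y=O_*(b)$ if for every $j\ge1$ there are constants $K,K'$, depending only on $q$ and $j$, such that $(E|Y|^j)^{1/j}\le Kb$ whenever $r_0\ge K'$. Such bounds may be multiplied, by Hölder's inequality, and integrated against nonrandom measures, by Minkowski's. Each proof uses only finitely many moments, of orders depending on $q$, so one value of $r_0$ serves throughout.

We need two facts about a standard normal vector $Z$:

(N1) $Z'MZ-\operatorname{tr}M=O_*(|M|)$ for symmetric $M$, and hence $u'Z=O_*(|u|)$.

(N2) Every $\ell$-dimensional orthogonal projection of $Z$ has a density bounded by a constant depending only on $\ell$.

The following lemma says that $T_B$ measures the distance from $B$ to the truth with small relative error, however large that distance is.

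**Lemma 3.1.** *Let $B,C\in\mathcal C$ and $r_0\le t\le r(B)$. Then*
$$\|I+H_B\|\le\sqrt2\,\langle|H_B|\rangle_t , \tag{3.2}$$
*and $\omega=\langle T_B\rangle_t/\langle|H_B|\rangle_t$ satisfies $\omega^{\pm1}=1+O_*(t^{-1/2})$.*

*Proof.* Drop the subscript $B$ and put $y=|H|/\sqrt t$. Since $H\in\mathcal L_B$ we have $\|H\|\le y$, which gives (3.2).

Write $\xi=(I+H)^{1/2}Z$. Each coordinate of $\hat H-H$ has the form in (N1), with $|M|\le\|I+H\|$. The function $\langle\cdot\rangle_t$ is $t^{-1/2}$-Lipschitz, so $\omega=1+O_*(t^{-1/2})$.

It remains to show that $\omega^{-1}=O_*(1)$. If $y\le1$ then $\omega\ge2^{-1/2}$, so let $y>1$. Fix $0<x<1$. The event $\{\omega\le x\}$ is empty unless $1/y\le2x$, which we now assume. On this event $T\le2x|H|$. Using an eigenbasis of $H$, with eigenvalues $h_i>-1$, we then have
$$\sum_ih_i\{(1+h_i)Z_i^2-1\}=\operatorname{tr}(\hat HH)\le2x|H|^2 .$$

Call $i$ large if $h_i>y\sqrt x$, and small otherwise. For large $i$ we have $h_i\le2\sqrt x\,h_i^2$, so the $i$th term is at least $h_i^2Z_i^2-2\sqrt x\,h_i^2$. The small terms add up to $\sum_{\rm small}h_i^2+\Delta$, where by (N1) and $|H|\ge y$,
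$$\Delta=\sum_{\rm small}h_i(1+h_i)(Z_i^2-1)=O_*\big((1+y\sqrt x)|H|\big)=O_*(\sqrt x\,|H|^2).$$
Therefore $\omega\le x$ implies
$$Q:=\sum_i\frac{h_i^2}{|H|^2}\min(Z_i^2,1)\le4\sqrt x+\frac{|\Delta|}{|H|^2},$$
and the right side is $O_*(\sqrt x)$.

The weights $h_i^2/|H|^2$ sum to one and are at most $1/t$. For an integer $\ell\le t$, they are therefore a convex combination of uniform weights on sets $S$ of $\ell$ indices. By Jensen's inequality,
$$EQ^{-j}\le\ell^j\max_SE\min\Big(\sum_{i\in S}Z_i^2,\,1\Big)^{-j}.$$
For $\ell=2j+1$ this is bounded, by (N2). Thus $Q^{-1}=O_*(1)$, and Markov's inequality gives $P(\omega\le x)\le Kx^{j/2}$ for each $j$ once $r_0$ is large enough. Hence $\omega^{-1}=O_*(1)$. □

**Theorem 3.1.** *Suppose that $\int\bar w_B^{-k}\pi(dB)<\infty$ for every $C\in\mathcal C$. If $r_0$ exceeds a constant depending only on $q$, then $\overline R(\Gamma,\delta_\pi;c)<|c|^2$ for all $\Gamma$ and all $c\ne0$.*

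*Proof.* Fix $C$ and $c$. Let $\bar\nu$ be the nonrandom probability measure proportional to $\bar w_B^{-k}\pi(dB)$, and let $\omega_B=w_B/\bar w_B$. By Lemma 3.1, $\int\omega^{-k}d\bar\nu=1+O_*(r_0^{-1/2})$. By Jensen's inequality its reciprocal is at most $\int\omega^kd\bar\nu=O_*(1)$. Hence, uniformly in $B$,
$$\rho_B:=\frac{d\nu}{d\bar\nu}(B)=1+O_*(r_0^{-1/2}),\qquad \frac{\bar v_B}{v_B}=1+O_*(r_0^{-1/2}). \tag{3.3}$$

Put $e=B^{-1/2}c$, $b_B^2=|e|^2/\bar v_B$ and $\zeta_B=c'B^{-1}X/\bar v_B$. By (3.2),
$$b_B^2\le\sqrt2\,c'C^{-1}c,\qquad E\zeta_B^2=\frac{e'(I+H_B)e}{\bar v_B^2}\le\sqrt2\,b_B^2 .$$
In particular $\zeta_B=O_*(b_B)$, and the integrals in (3.1) converge absolutely almost surely. Let $\beta=\int b_B^2\,d\bar\nu>0$. Jensen's inequality and (3.3) give
$$E(c'h)^2\le E\int\rho_B\Big(\frac{\bar v_B}{v_B}\Big)^2\zeta_B^2\,d\bar\nu\le\big(\sqrt2+Kr_0^{-1/2}\big)\beta . \tag{3.4}$$

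Assume for now that $\pi$ has compact support in $\mathcal C_0$, so that (2.2) applies. Differentiating (3.1),
$$\partial_c(c'h)=\int\frac{\bar v_B}{v_B}\Big\{b_B^2-\zeta_B\Big(\partial_c\log v_B+k\,\partial_c\log w_B-k\!\int\!\partial_c\log w\,d\nu\Big)\Big\}\,\nu(dB). \tag{3.5}$$

We have $|\partial_cT_B^2|\le4T_B\eta_B$, where $\eta_B^2=\sum_j(e'G_j\xi)^2$. Since $\|G_j\|^2\le1/r(B)$, inequality (3.2) shows that $e'G_j\xi$ has variance at most $\sqrt2\,b_B^2\bar v_B^2/r_0$. For $t\ge r_0$ we have $t+T_B^2\ge r_0v_B^2$, so
$$\big|\partial_c\log\langle T_B\rangle_t\big|\le\frac{2T_B\eta_B}{t+T_B^2}\le\frac{2\eta_B}{\sqrt{r_0}\,v_B}=O_*(b_B/r_0).$$
This bounds every logarithmic derivative in (3.5). Using (3.3) and $(\int b_B\,d\bar\nu)^2\le\beta$, we obtain
$$E\,\partial_c(c'h)\ge\big(1-Kr_0^{-1/2}\big)\beta . \tag{3.6}$$
Since $2-\sqrt2>1/2$, it follows from (2.2), (3.4) and (3.6) that $\overline R\le|c|^2-\beta/2$ when $r_0$ is large.

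For general $\pi$, restrict it to compact sets increasing to $\mathcal C_0$. The estimators converge almost surely and the values of $\beta$ converge. Fatou's lemma gives the same inequality in the limit. □

**Remarks.** The estimator is an average of Bayes rules. The factor $1/v_B$ weakens the rule for $B$ when the data contradict $B$, by just enough to prevent over-shrinkage. The measure $\nu$ is a quasi-posterior, in the spirit of Chernozhukov and Hong (2003). Its tails are polynomial rather than exponential, and this gives (3.3) uniformly in $B$ and $C$. The proof makes no assumption on $r(C)$. It also avoids the sign symmetry used by Brown, Nie and Xie, which is lost when the matrices in $\mathcal L$ do not commute.

### 3.2. A Second-Order Efficient Ensemble Minimax Estimator

Let $M_1,\dots,M_q$ be a basis of $\mathcal L$, and let
$$J(B)=\det\big[\operatorname{tr}(B^{-1}M_iB^{-1}M_j)\big]^{1/2}$$
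be the Jeffreys density. Define $\delta^*$ to be the estimator (3.1) with
$$\pi(dB)=J(B)^{q+4}\,dB\quad\text{on }\mathcal C_0,$$
where $dB$ is Lebesgue measure. If $\mathcal C_0$ is empty, let $\delta^*=X$.

**Theorem 3.2.** *Let $r_0$ exceed a constant depending only on $q$. Then $\delta^*$ is completely ensemble minimax, and for all $\Gamma$ and all $c\ne0$,*
$$\big|\mathrm{RSL}(\Gamma,\delta^*;c)-\Lambda(C;c)\big|\le K\,r(C)^{-3/2}, \tag{3.7}$$
*where $K$ depends only on $q$ and $r_0$.*

Fixing $r_0$ as a function of $q$ gives (1.1). In the rest of this subsection the constants $K$, but not $K'$, may depend on $r_0$.

The score statistic can stay bounded as $B$ tends to infinity, so it does not by itself confine $\nu$. The next lemma shows that the Jeffreys density does, in every design.

**Lemma 3.2.** *Let $B\in\mathcal C_0$, $C\in\mathcal C$ and $G=(B-C)_C$. Then*
$$\frac{J(B)}{J(C)}\le\frac{K\,\bar w_B^{\,q}}{1+|G|}.$$

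*Proof.* The ratio is the product of the $q$ singular values of the map $M_C\mapsto M_B$ from $\mathcal L_C$ to $\mathcal L_B$. By (3.2) and (2.3), each is at most $\sqrt2\,\bar w_B$. The map sends $G$ to $-H_B$, so the smallest is also at most $|H_B|/|G|\le\sqrt{r_0}\,\bar w_B/|G|$. □

*Proof of Theorem 3.2.* Fix $C$ and parametrize $B$ by $G=(B-C)_C\in\mathcal L_C$. Put $n=1+|G|$. By Lemma 3.2 and the choice of $k$,
$$\{J(B)/J(C)\}^{q+4}\,\bar w_B^{-k}\le Kn^{-q-4}. \tag{3.8}$$
This is integrable in $G$, so Theorem 3.1 gives complete ensemble minimaxity.

Now $\mathrm{RSL}$ and $\Lambda$ are both bounded, so (3.7) is trivial if $r(C)\le9r_0$. Assume $r(C)>9r_0$, and put $\varepsilon=r(C)^{-1/2}$, $Z=C^{-1/2}X$ and $\hat H=\hat H_C$. Note that $\|G\|\le\varepsilon|G|$ and $|\hat H|=O_*(1)$. Let $G_j$ and $a$ be as in (2.4).

Call $G$ *near* if $\varepsilon|G|\le1/2$. For near $G$, (2.3) gives $r(B)\ge r(C)/9$, so that $B\in\mathcal C_0$. It also shows that $|M_B|/|M_C|$ and $J(B)/J(C)$ are $1+O(\varepsilon n)$ and are bounded away from zero.

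*Step 1: the score statistic.* The statistic $T_B$ is the norm of the linear functional
$$M\mapsto\operatorname{tr}\{B^{-1}MB^{-1}(XX'-B)\}$$
on $\mathcal L$ with the norm $|M_B|$. Its value at $M_C=G_j$ is $\operatorname{tr}\{\tilde G_j(ZZ'-I-G)\}$, where $\tilde G_j=(I+G)^{-1}G_j(I+G)^{-1}$. For near $G$ we have $|\tilde G_j-G_j|\le K\varepsilon n$. By (N1) the value is therefore $\operatorname{tr}\{G_j(\hat H-G)\}+O_*(\varepsilon n^2)$. Hence, for near $G$,
$$T_B=|\hat H-G|+O_*(\varepsilon n^2)=O_*(n). \tag{3.9}$$

*Step 2: the mean of $\nu$.* The density of $\nu$ in $G$ is proportional to
$$f(G)=1_{\{B\in\mathcal C_0\}}\{J(B)/J(C)\}^{q+4}\,w_B^{-k}.$$
We compare it with $f_0(G)=\langle|\hat H-G|\rangle_{r_0}^{-k}$. Both are $O_*(n^{-q-4})$. For $f$ this follows from (3.8) and Lemma 3.1, and for $f_0$ from the bound $f_0\le K(1+|\hat H|)^kn^{-k}$.

For near $G$ we have $w_B^{-k}\le Kf$, and the mean value theorem gives
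$$|f-f_0|\le K\big(\varepsilon n+\big|T_B-|\hat H-G|\big|\big)(f+f_0).$$
For all other $G$ we have $\varepsilon n>1/2$. Using (3.9) in the first case, we conclude that
$$f-f_0=O_*(\varepsilon n^{-q-2})\quad\text{for all }G .$$

The unit ball consists of near points, so by Jensen's inequality and (3.9),
$$\Big(\int f\,dG\Big)^{-1}\le K\int_{|G|\le1}w_B^k\,dG=O_*(1).$$
Since $f_0$ is symmetric about $\hat H$,
$$\Big|\int G\,d\nu-\hat H\Big|=\frac{\big|\int(G-\hat H)(f-f_0)\,dG\big|}{\int f\,dG}=O_*(\varepsilon). \tag{3.10}$$

*Step 3: the prediction error.* By (2.1), $\mathrm{RSL}=E(\int D_G\,d\nu)^2$, where
$$D_G=v_B^{-1}a'(I+G)^{-1}Z-a'Z .$$
We claim that for all $B\in\mathcal C_0$,
$$D_G=-a'GZ+O_*(\varepsilon^2n^2). \tag{3.11}$$
For near $G$ this holds because $\|(I+G)^{-1}-I+G\|\le2\varepsilon^2n^2$ and $0\le1-v_B^{-1}\le T_B^2/r(B)=O_*(\varepsilon^2n^2)$. For the other $G$, we have $\|(I+G)^{-1}\|=\|I+H_B\|\le\sqrt2\,\bar v_B$, so $D_G=O_*(1)$. Also $a'GZ=O_*(\varepsilon n)$ and $\varepsilon n>1/2$. This proves (3.11).

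Integrate (3.11) against $\nu$. The remainder contributes $O_*(\varepsilon^2)$, because $n^{-q-2}$ is integrable. Since $a'G_jZ=O_*(\varepsilon)$, (3.10) gives
$$\int D_G\,d\nu=-L(Z)+O_*(\varepsilon^2),$$
where
$$L(Z)=a'\hat HZ=\sum_jt_j\,a'G_jZ=O_*(\varepsilon),\qquad t_j=Z'G_jZ-\operatorname{tr}G_j .$$
Gaussian integration by parts gives $E(t_it_jZZ')=2\operatorname{tr}(G_iG_j)I+4(G_iG_j+G_jG_i)$. Hence
$$EL(Z)^2=\Lambda(C;c)+O(\varepsilon^4), \tag{3.12}$$
and $\mathrm{RSL}=\Lambda(C;c)+O(\varepsilon^3)$. □

No estimator, ensemble minimax or not, has a smaller leading term throughout a small neighborhood. The proof is a van Trees argument; see Gill and Levit (1995).

**Theorem 3.3.** *Suppose that all matrices in $\mathcal U=\{\tilde\Gamma\in\mathcal L:|(\tilde\Gamma-\Gamma)_C|\le r(C)^{1/4}\}$ are nonnegative definite. Then for every estimator $\delta$ and every $c\neq0$,*
$$\sup_{\tilde\Gamma\in\mathcal U}\mathrm{RSL}(\tilde\Gamma,\delta;c)\ge\Lambda(C;c)-K\,r(C)^{-5/4},$$
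*where $K$ depends only on $q$.*

*Proof.* Keep the notation above. We may assume that $r(C)\ge16$ and that the supremum is finite. Give $G=(\tilde\Gamma-\Gamma)_C$ the density proportional to $\exp\{-1/(1-\varepsilon|G|^2)\}$ on $|G|<\varepsilon^{-1/2}$. Then $\|G\|\le\varepsilon^{1/2}\le1/2$, and $Z=(I+G)^{1/2}Z_0$ with $Z_0$ standard normal and independent of $G$.

Put $\phi=c'h/|C^{-1/2}c|$ and $\psi=a'(I+G)^{-1}Z$. By (2.1) the supremum is at least $(1-\varepsilon^{1/2})E(\phi-\psi)^2$.

Let $\partial_j$ be the derivative in $G$ along $G_j$, and let $S_j$ be $\partial_j$ of the log joint density of $(G,Z)$. Direct differentiation gives
$$S_j=\tfrac12(Z_0'G_jZ_0-\operatorname{tr}G_j)+O_*(\varepsilon^{1/2}),$$
and both $-\partial_j\psi$ and $a'G_jZ$ equal $a'G_jZ_0+O_*(\varepsilon^{3/2})$.

Let $Y=\sum_j(a'G_jZ)S_j$. Then $Y=L(Z_0)/2+O_*(\varepsilon^{3/2})$, so $EY^2=\Lambda/4+O(\varepsilon^{5/2})$ by (3.12). Integration by parts in $G$ gives
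$$E(\phi-\psi)Y=\sum_jE\big(a'G_jZ\;\partial_j\psi\big)=-\Lambda/2+O(\varepsilon^{5/2}).$$
Expanding $E(\phi-\psi+2Y)^2\ge0$ yields $E(\phi-\psi)^2\ge\Lambda-O(\varepsilon^{5/2})$. Since $\Lambda=O(\varepsilon^2)$, the result follows. □

It is natural to ask whether maximum likelihood already has the properties in Theorem 3.2. It has neither, even in the model of Brown, Nie and Xie.

**Theorem 3.4.** *Let $\Sigma=\operatorname{diag}(\eta,1,\dots,1)$ and $\Gamma=\tau^2I$, and let $\delta_{ML}$ be the Bayes rule with $\tau^2$ replaced by its maximum likelihood estimate. For every $p$, at $\tau^2=1$, the relative savings loss of $\delta_{ML}$ for $\theta_1$ tends to infinity as $\eta\to0$, although $r(C)\ge p/4$.*

*Proof.* On the event that $X_i^2\le\Sigma_{ii}$ for all $i$, every factor of the likelihood decreases in $\tau^2$, so $\delta_{ML}=0$. The Bayes estimate of $\theta_1$ is $X_1/(1+\eta)$. This event therefore contributes at least $\kappa_p\eta^{3/2}$ to the excess risk for $\eta\le1$, with $\kappa_p>0$. The Bayes rule saves only $\eta^2/(1+\eta)$. Finally, $r(C)=1+(p-1)(1+\eta)^2/4$ for $\eta\le1$. □

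This concerns a single coordinate. We make no claim about the risk of $\delta_{ML}$ summed over coordinates.

### 3.3. The Critical Rank

The estimator $\delta^*$ strictly improves on $X$ whenever $\mathcal C_0$ is nonempty. We now determine exactly when some strict improvement exists, including in small designs. The critical dimension three of Stein (1956) reappears as a critical rank. That a single linear combination can show a Stein effect after averaging is reminiscent of Brown (1990).

Here the ensemble is $\{N(0,\Gamma):\Gamma\in\mathcal K\}$, where $\mathcal K$ is any nonempty set of nonnegative definite matrices closed under multiplication by positive scalars.

**Theorem 3.5.**

*(a) There is an estimator with $\overline R(\Gamma,\delta;c)<|c|^2$ for all $\Gamma\in\mathcal K$ and all $c\ne0$ if and only if the closure of $\mathcal K$ contains no matrix of rank one or two.*

*(b) Let $\mathcal K=\{\sum_{i=1}^q\tau_i^2M_i:\tau_i^2\ge0\}$ with given nonnegative definite $M_i$. Then $c'X$ is ensemble admissible for $c'\theta$ if and only if $c$ lies in the range of some $\Gamma\in\mathcal K$ of rank at most two.*

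For general $\Sigma$, the vector $c$ in the range condition becomes $\Sigma c$. The improvements come from the following bound.

**Lemma 3.3.** *Let $p\ge3$, let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $C$, and let $\delta=(1-\alpha/|X|^2)X$ with $\alpha>0$. Then*
$$\overline R(\Gamma,\delta;c)-|c|^2\le\alpha\,E|X|^{-2}\Big\{\alpha|c|^2-\tfrac23\lambda_3\,c'(C+\lambda_3I)^{-1}c\Big\}.$$

*Proof.* Work in an eigenbasis of $C$. The left side is $E(c'h)^2-2E(c'h)(c'C^{-1}X)$. By sign symmetry it is at most $\alpha^2|c|^2A_0-2\alpha\sum_ic_i^2A_i$, where
$$A_0=E\frac1{|X|^{2}}=\int_0^\infty\Phi(s)\,ds,\qquad A_i=E\frac{X_i^2}{\lambda_i|X|^2}=\int_0^\infty\frac{\Phi(s)}{1+2\lambda_is}\,ds,$$
and $\Phi(s)=\prod_j(1+2\lambda_js)^{-1/2}$.

The numbers $A_0-A_i$ are nonnegative and nonincreasing in $i$, and their sum is $-2\int s\Phi'(s)\,ds=2A_0$. Hence $A_3\ge A_0/3$. Comparing integrands gives $A_i\ge A_3\lambda_3/(\lambda_i+\lambda_3)$. □

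*Proof of Theorem 3.5.* We begin with admissibility, by a version of the method of Blyth (1951). Let $\Gamma_0$ lie in the closure of $\mathcal K$ and have rank at most two, and let $c$ lie in its range. Suppose that $c'X-\phi(X)$ has risk at most $|c|^2$ on $\mathcal K$. By (2.1) and Fatou's lemma, the same is true on the closure.

Put $C_t=I+t\Gamma_0$, $f_t(x)=\exp(-x'C_t^{-1}x/2)$ and $g_t(x)=c'C_t^{-1}x$. Then
$$\int\phi^2f_t\le2\int\phi\,g_tf_t . \tag{3.13}$$
Since $\det C_t=O(t^2)$ and $c'C_t^{-1}c=O(1/t)$, the integrals $\int g_t^2f_t$ are bounded as $t\to\infty$. By (3.13) and the Cauchy–Schwarz inequality, so are the integrals $\int\phi^2f_t$. The $f_t$ increase to a positive limit $f_\infty$, so $\int\phi^2f_\infty<\infty$.

The right side of (3.13) now tends to zero. Indeed, $g_t\to0$ uniformly on each ball, and the integral outside a large ball is uniformly small by the Cauchy–Schwarz inequality. Thus $\phi=0$ almost everywhere. This proves "only if" in (a) and "if" in (b).

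Next assume the condition in (a). If $\mathcal K=\{0\}$, take $\delta=0$. Otherwise $p\ge3$, and by compactness there is $\kappa\ge1$ with $\lambda_1(\Gamma)\le\kappa\lambda_3(\Gamma)$ on $\mathcal K$. The same inequality holds for $C$. Lemma 3.3 then gives strict improvement for any $\alpha<2/\{3(\kappa+1)\}$.

Finally, suppose that the range condition in (b) fails. If $c$ has a nonzero projection $y$ on the common null space of the $M_i$, then $(c-y)'X$ improves on $c'X$. Otherwise $p\ge3$.

Write $C=\sum_{i=0}^q\tau_i^2M_i$ with $M_0=I$ and $\tau_0=1$, and list the terms in decreasing order of $\tau_i^2$. Let $\tau^2$ be the coefficient of the first term at which the partial sum reaches rank three or more. The preceding partial sum lies in $\mathcal K$ and has rank at most two, so $c$ has a nonzero projection $y$ on its null space.

There are only finitely many orderings. Hence there are positive constants $\kappa_i$, free of $\Gamma$, such that
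$$\lambda_3\ge\kappa_1\tau^2,\qquad y'Cy\le\kappa_2\tau^2|y|^2,\qquad |y|\ge\kappa_3 .$$
By the Cauchy–Schwarz inequality,
$$\lambda_3\,c'(C+\lambda_3I)^{-1}c\ge\frac{\lambda_3|y|^4}{y'(C+\lambda_3I)y}\ge\frac{\kappa_3^2}{1+\kappa_2/\kappa_1}.$$
Lemma 3.3 with small $\alpha$ shows that $c'X$ is inadmissible. □

**Corollary 3.1.** *If $\mathcal K\subset\mathcal L$ satisfies the condition in Theorem 3.5(a), then on $\mathcal K$ a single estimator is strictly better than $X$ for every $c\ne0$ and satisfies (3.7).*

*Proof.* If $\mathcal C_0$ is nonempty, use $\delta^*$. Otherwise $r(C)\le r_0$ throughout, and the estimator of Theorem 3.5(a) satisfies (3.7) trivially. □

## 4. Generalization to Unknown Variance and Non-normal Effects

Suppose now that $X\sim N_p(\theta,\sigma^2I)$ with $\sigma^2$ unknown. We also observe an independent residual vector $W\sim N_m(0,\sigma^2I)$ with $m\ge1$, and we put $S^2=|W|^2/m$.

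The vector $V=(X,W)$ has covariance $C=\sigma^2I+\operatorname{diag}(\Gamma,0)$. This lies in the linear space $\mathcal L^+$ spanned by $I$ and the matrices $\operatorname{diag}(M,0)$, $M\in\mathcal L$. We apply the earlier constructions with $V,\mathcal L^+,q+1$ in place of $X,\mathcal L,q$, and we pad $c$ with zeros. There are three further changes.

1. Replace $r(B)$ by $\min\{r(B),m\}$.
2. Let $\sigma_B^2$ be the error variance of $B$, and let $s_B$ be the point of $[0.9S^2,\,1.1S^2]$ nearest to $\sigma_B^2$. Replace (3.1) by $h=\int s_Bv_B^{-1}B^{-1}V\,\nu(dB)$, and obtain $\delta^*$ by subtracting the first $p$ coordinates of $h$ from $X$.
3. Each $G\in\mathcal L^+_C$ acts on the last $m$ coordinates as a scalar $\ell(G)$. Put $\dot G=G-\ell(G)I$ and $\Lambda(C;c)=2\sum_j|\dot G_ja|^2$.

This $\Lambda$ is again the Kackar–Harville term divided by the savings of the Bayes rule, which are now $\sigma^4c'C^{-1}c$.

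**Theorem 4.1.** *With these changes, Theorems 3.1, 3.2 and 3.5 and Corollary 3.1 hold for unknown $\sigma^2$, with $\sigma^2|c|^2$ in place of $|c|^2$.*

*Proof.* Lemmas 3.1 and 3.2 apply unchanged. The right side of (2.2) becomes $E(c'h)^2-2\sigma^2E\,\partial_c(c'h)$, and $\partial_cs_B=0$. If $\mathcal C_0$ is nonempty then $m>r_0$, and $(S^2/\sigma^2)^{\pm1}=1+O_*(m^{-1/2})$. The bounds (3.4) and (3.6) therefore become
$$E(c'h)^2\le\big(1.21\sqrt2+Kr_0^{-1/2}\big)\sigma^4\beta,\qquad E\,\partial_c(c'h)\ge\big(0.9-Kr_0^{-1/2}\big)\sigma^2\beta .$$
Since $1.21\sqrt2<1.8$, Theorem 3.1 follows as before.

In the proof of Theorem 3.2, Steps 1 and 2 are unchanged. In Step 3 the first term of $D_G$ gains the factor $s_B/\sigma^2=O_*(1)$. We have $\sigma_B^2/\sigma^2=1+\ell(G)$ with $|\ell(G)|\le\varepsilon|G|$, and
$$|s_B-\sigma_B^2|\le10\,(\sigma_B^2-S^2)^2/S^2 .$$
As $m\ge r(C)$, it follows that $s_B/\sigma^2=1+\ell(G)+O_*(\varepsilon^2n^2)$. So (3.11) holds with $\dot G$ in place of $G$. Because $\|\dot G_j\|\le2\varepsilon$, the rest of Step 3 goes through with $a'\dot G_jZ$ in place of $a'G_jZ$.

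For the improvements in Theorem 3.5, replace $\alpha$ by $\alpha S^2/3$ and use $ES^4\le3\sigma^4$. For admissibility, fix $\sigma=1$. If $c'X-\phi(X,W)$ is as good as $c'X$, then so is $c'X-E(\phi\mid X)$. Hence $E(\phi\mid X)=0$, the risk is $|c|^2+E\phi^2$, and $\phi=0$. The corollary follows as before. □

The domination does not require normal random effects.

**Theorem 4.2.** *For each $q$ there is an integer $j_0$ with the following property. Let $\theta=A\eta$ with $AA'\in\mathcal L$, where $\eta$ is independent of the normal errors. Suppose that the coordinates of $\eta$ are independent, with mean $0$, variance $1$, densities bounded by $\kappa$, and $E|\eta_i|^{j_0}\le\kappa$. If $r_0$ exceeds a constant depending only on $q$ and $\kappa$, then $\delta^*$ is at least as good as $X$ for every $c$, whether $\sigma^2$ is known or not.*

*Proof.* Identity (2.2) needs only normal errors, since we may condition on $\theta$. Apart from this, the proofs of Lemma 3.1, Theorem 3.1 and its extension in Theorem 4.1 use the law of $\theta$ only through its covariance, (N1) and (N2).

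The vector $Z$ now equals $O\chi$, where $OO'=I$ and $\chi$ consists of $\eta$ and the standardized errors. Whittle (1960) shows that for independent standardized coordinates and $j\ge2$,
$$E|\chi'M\chi-\operatorname{tr}M|^j\le K|M|^j,$$
with $K$ depending only on $j$ and a bound on the moments of order $2j$. This gives (N1) for the finitely many moments we use.

Rudelson and Vershynin (2015, Theorem 1.1) show that if independent coordinates have densities bounded by $\kappa$, then every $\ell$-dimensional orthogonal projection has density at most $(K_0\kappa)^\ell$, with $K_0$ an absolute constant. This gives (N2). □

## 5. Shrinkage towards a Regression Surface

### 5.1. General Theory

Consider the linear mixed model
$$Y=\mu+e,\qquad\mu=F\gamma+Du,\qquad e\sim N(0,\sigma^2I),$$
with known matrices $F,D$ and unknown fixed effects $\gamma$. The random effects $u$ are centered normal and independent of $e$, and their covariance is linear in $q$ unknown parameters. Known weights or correlations in $e$ can be removed by a change of variables.

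Let $P$ be the orthogonal projection onto the range of $F$. Let the columns of $N$ be an orthonormal basis of the orthogonal complement of that range within the range of $(F,D)$. Put $X=N'Y$ and $\theta=N'Du$, and let $W$ be the coordinates of the least squares residual. This is the setting of Section 4, or of Section 2 if $\sigma^2$ is known.

To an estimator $\delta$ of $\theta$ we associate the predictor $\hat\mu_\delta=PY+N\delta$. The choice $\delta=X$ gives least squares with $u$ treated as fixed, and the Bayes rule gives the BLUP.

**Corollary 5.1.** *In every such model, and for every $c$ and all parameter values, $c'\hat\mu_{\delta^*}$ has mean squared error no larger than that of least squares. If $N'c\ne0$, its relative savings loss with respect to the BLUP differs from $\Lambda(C;N'c)$ by at most $Kr(C)^{-3/2}$.*

*Proof.* The vector $Pe$ is independent of $(\theta,X,W)$, so
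$$E(c'\hat\mu_\delta-c'\mu)^2=\sigma^2|Pc|^2+\overline R(\Gamma,\delta;N'c).$$
Now apply Theorems 3.2 and 4.1. □

If $N'c=0$, least squares already equals the BLUP. The quantities $c'\mu$ include all treatment contrasts that are estimable within blocks, so the corollary also covers the recovery of interblock information with several random blocking factors. In the same way, Theorem 3.5 decides when least squares can be improved by a predictor that is equivariant under shifts of $\gamma$.

### 5.2. Crossed Random Effects Models

As an example, consider the unbalanced two-way model
$$Y_{ijl}=\gamma+u_i+\tilde u_j+e_{ijl},\qquad i\le I_1,\quad j\le I_2,\quad l\le n_{ij},$$
with row, column and error variances $\tau_1^2,\tau_2^2,\sigma^2$, all unknown. Corollary 5.1 applies for arbitrary cell counts, including empty cells. When the counts are comparable, the loss has a simple uniform bound.

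**Corollary 5.2.** *Let $1\le n_{ij}\le b$ and $I_*=\min(I_1,I_2)-1\ge2$. For all values of the three variances and every $c$ with $N'c\neq0$, the relative savings loss of $c'\hat\mu_{\delta^*}$ is at most $\min(1,Kb^2/I_*)$, where $K$ is an absolute constant.*

*Proof.* It is enough to show that $r(C)\ge I_*/(12b^2)$. Here $p=I_1+I_2-2$ and $m\ge(I_1-1)(I_2-1)\ge p$.

After a linear change of variables, $X$ is the least squares estimate of orthonormal row and column contrasts. Its error covariance lies between $\Sigma_0/b$ and $\Sigma_0$, where $\Sigma_0=\sigma^2\operatorname{diag}(I/I_2,\,I/I_1)$ corresponds to one observation per cell. With $\Sigma_0$ as the error covariance, every standardized $M\in\mathcal L$ has eigenvalues of multiplicity at least $I_*$. By (2.3),
$$\|M_C\|\le b\,|M_C|/\sqrt{I_*}\qquad(M\in\mathcal L).$$

Now let $G=(tI+M)_C\in\mathcal L_C^+$. The residual coordinates show that $|t|/\sigma^2\le|G|/\sqrt m$. Hence $|(tI)_C|\le\sqrt2\,|G|$ and $|M_C|\le(1+\sqrt2)|G|$. It follows that $\|G\|\le(2+\sqrt2)\,b\,|G|/\sqrt{I_*}$. Since $(2+\sqrt2)^2<12$ and $m\ge I_*$, the claim follows. □
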